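# Exponential and Fixed-time Stability under a Semidefinite Krasovskii Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear systems whose Jacobian has a negative semidefinite symmetric part and eigenvalues with real part at most $-\lambda<0$. We prove that the equilibrium is globally exponentially stable, with overshoot at most $3$ and a rate that depends only on $\lambda$ and the dimension. No bound on the size of the Jacobian is needed. Scaling such a vector field by powers of its norm then gives fixed-time stability. In each dimension $n\ge5$, we determine the worst-case settling time up to a constant factor. It contains the logarithm of a local Lipschitz constant, a term that is absent under the classical definite condition.

## I. Introduction

Finite- and fixed-time stability (FTS, FxTS) [1], [2] can often be obtained by scaling a vector field $f$ by powers of $\|f\|$. This was done for gradient flows in [3], [4]. The authors in [5] obtain FxTS for globally Lipschitz fields that are known to be globally exponentially stable (GES) and satisfy a growth condition. Garg [6] gives a criterion that can be read from the Krasovskii matrix
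$$H(x)=-\big(\nabla f(x)+\nabla f(x)^T\big).$$
If $H\succeq\lambda_0I\succ0$, the scaled system is FxTS. An alternative hypothesis in [6] is intended to allow singular $H$, but it forces the kernel of $H$ to be trivial (Remark 1). Singular $H\succeq 0$ is typical of primal-dual dynamics and partially damped systems. This raises a question: *if $H$ is only semidefinite, can the spectral margin of the Jacobian take the place of $\lambda_0$?*

For linear systems, decay under semidefinite dissipation is described by hypocoercivity theory [7]. For nonlinear systems, a spectral margin alone does not give convergence, since the Markus–Yamabe conjecture [8] fails for $n\geq3$ even with all eigenvalues equal to $-1$ [9]. Systems with $H\succeq0$ are weakly contracting [10]. The closest result we know of is [11], where weak contraction and local exponential stability are shown to give *linear-exponential* convergence. There, the bound on the time needed to halve the state grows linearly with the initial state, so GES does not follow.

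This paper makes two contributions. First, we prove GES under a uniform spectral margin $\lambda$, with constants that do not involve the size of $\nabla f$. The result persists when $H$ is slightly indefinite, and it covers systems whose trajectories do not approach one another at any uniform exponential rate. Second, we prove FxTS for the scaling of [6], with exponents $0<p<1$ and $q<0$. For each fixed $n\ge5$, the worst-case settling time is of exact order
$$\frac1\lambda\Big(\frac1p+\frac1{|q|}+\ln\frac L\lambda\Big),$$
where $L$ is a Lipschitz constant of $f$ at the origin.

Section II collects the background. Section III proves exponential stability, Section IV treats the settling time, and Section V lists what remains open.

## II. Mathematical Preliminaries

*Notations*: We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}A=(A+A^T)/2$. The closed unit ball of $\mathbb R^n$ is $B$. A map $G:\mathbb R^n\to\mathbb R^n$ is called *strongly monotone* if it is $C^1$ and $\operatorname{sym}\nabla G\succeq mI$ for some $m>0$. Such a map is a diffeomorphism of $\mathbb R^n$. Throughout,
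$$\Lambda=(3n)^n,\qquad K=\Lambda^{70}.$$

Let $f\in C^1(\mathbb R^n,\mathbb R^n)$ with $f(0)=0$, and let $0<p<1$ and $q<0$. We study
$$\dot x=f(x)\tag{1}$$
and the modified dynamics
$$\dot x=\big(\|f(x)\|^{-p}+\|f(x)\|^{-q}\big)f(x),\tag{2}$$
whose right-hand side is set to zero where $f$ vanishes.

**Definition 1.** The origin is *GES* if there are $M,k>0$ such that every solution satisfies $\|x(t)\|\le Me^{-kt}\|x(0)\|$ for $t\ge0$. It is *FxTS* if it is Lyapunov stable and every solution reaches it at a time $T(x(0))$, where the settling-time function $T$ is bounded on $\mathbb R^n$.

**Theorem 1** ([6, Theorem 4(i)]). *If $H\succeq\lambda_0I\succ0$ on $\mathbb R^n$, then the origin of (2) is FxTS with $T\le\frac2{\lambda_0}\big(\frac1p+\frac1{|q|}\big)$.*

**Remark 1.** Case (ii) of the same theorem assumes that $H\succeq0$ has constant rank, that $f(x)\perp\ker H(x)$, and that $f$ vanishes only at $0$. These conditions force $\ker H=\{0\}$. Otherwise, there is a continuous unit vector $k(x)\in\ker H(x)$ on a small ball around $0$. On its boundary, the homotopy $(1-s)f+sk$ has no zero, so $f$ has Brouwer degree $0$. Since $x^Tf(x)\le0$, the homotopy $(1-s)f-sx$ has no zero there either. This gives degree $(-1)^n$, a contradiction.

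We will work with graphs of monotone maps. For $z=(x,y)\in\mathbb R^{2n}$, let $Q(z)=x^Ty$, and let $[\cdot,\cdot]$ be the associated symmetric bilinear form. It has signature $(n,n)$. Hence every subspace on which $Q$ is positive definite lies in an $n$-dimensional such subspace. The latter is the graph of a matrix $A$ with $S=\operatorname{sym}A\succ0$. Given such an $A$, define linear coordinates
$$\xi(z)=\tfrac12S^{-1/2}(y+A^Tx),\qquad \zeta(z)=\tfrac12S^{-1/2}(Ax-y).\tag{3}$$
The graph of $A$ is $\{\zeta=0\}$, and
$$x=S^{-1/2}(\xi+\zeta),\quad y=AS^{-1/2}\xi-A^TS^{-1/2}\zeta,\quad Q=\|\xi\|^2-\|\zeta\|^2.\tag{4}$$
The next lemma is Minty's parametrization [12] in these coordinates.

**Lemma 1.** *The graph of a strongly monotone map $G$ has the form $\{\zeta=u(\xi)\}$, where $u\in C^1(\mathbb R^n,\mathbb R^n)$ and $\|\nabla u\|\le1$. On this graph, $x=X(\xi)$ for a diffeomorphism $X$.*

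*Proof.* The map $x\mapsto G(x)+A^Tx$ is strongly monotone, and hence a diffeomorphism. This gives $X$ and $u$. Any two points of the graph satisfy $Q(z-z')\ge0$, so $u$ is $1$-Lipschitz by (4). ∎

**Lemma 2** (Bernstein's inequality, see [13]). *A complex polynomial $P$ of degree $n$ satisfies $|P'(\omega)|\le n\max_{[\omega-1,\omega+1]}|P|$ for all $\omega\in\mathbb R$.*

## III. New Results on Exponential Stability

The plan is to compare a piece of trajectory with a single linear system. Averaging Jacobians does not directly provide one, since an average of Hurwitz matrices with negative semidefinite symmetric parts can be singular. We use instead a secant matrix through $n$ suitably chosen points of the graph. Its role is similar to that of affine normalization in Monge–Ampère theory [14].

**Lemma 3.** *The graph of any strongly monotone map $G$ contains points $z_1,\dots,z_n$ with $[z_i,z_j]=\delta_{ij}$.*

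*Proof.* Suppose that $z_1,\dots,z_k$ have been found, where $0\le k<n$. They lie in the graph of some $A$ with $\operatorname{sym}A\succ0$. In the coordinates (3), choose a unit vector $e$ orthogonal to $\xi(z_1),\dots,\xi(z_k)$. Let $z(s)$ be the point of the graph of $G$ with $\xi=se$. Since $\zeta(z_j)=0$, we have $[z(s),z_j]=0$ for all $s$ and all $j\le k$.

By (4), $Q(z(0))\le0$. Also, $x^TG(x)\ge m\|x\|^2-\|G(0)\|\|x\|$, so $Q(z(s))\to\infty$ as $s\to\infty$. We may therefore take $z_{k+1}=z(s)$ with $Q(z(s))=1$. ∎

The next lemma will transfer the spectral margin from the Jacobians to the secant matrix. It is a weighted complex form of the classical fact that the integral of a Jacobian determinant depends only on boundary values (see [15]).

**Lemma 4.** *Let $\kappa=(3n)^{-2}$, and let $u\in C^1(\mathbb R^n,\mathbb R^n)$ satisfy $\|\nabla u\|\le1$ and*
$$\|u(\xi)\|^2\le\|\xi\|^2+\kappa\ \text{ on }B,\qquad \|u(\xi)\|^2\le1-\kappa\ \text{ on }\partial B.$$
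*Then $\max_B|\det(I+U\nabla u)|\ge\Lambda^{-53}$ for every unitary $U\in\mathbb C^{n\times n}$.*

*Proof.* The matrix $U^TU$ is symmetric and unitary, so its real and imaginary parts are commuting real symmetric matrices. Thus $U^TU=O_2^TD^2O_2$, with $O_2$ real orthogonal and $D$ diagonal unitary. The unitary matrix $O_1=UO_2^TD^{-1}$ satisfies $O_1^TO_1=I$, so it is real. Replacing $u(\xi)$ by $O_2u(O_1\xi)$, we may assume $U=D$.

Define
$$d_j=\sqrt{1-\kappa/2}\,D_{jj},\qquad c_j=\frac2{1-d_j^2},\qquad h(w)=\sum_jc_jw_j^2\quad(w\in\mathbb C^n).$$
Then $\operatorname{Re}c_j\ge1$ and $|c_j|\le4/\kappa$. For real scalars $a,b$ and $|d|<1$, we have
$$\frac{2(a+db)^2}{1-d^2}=a^2-b^2+\frac{1+d}{2(1-d)}(a+b)^2+\frac{1-d}{2(1+d)}(a-b)^2,$$
and the last two terms have nonnegative real parts. Hence, for $W_s(\xi)=\xi+sDu(\xi)$ and $s\in[0,1]$,
$$\operatorname{Re}h(W_s)\ge\|\xi\|^2-\frac{\|u\|^2}{1-\kappa/2}\ge\begin{cases}\kappa/2&\text{on }\partial B,\\-3\kappa&\text{on }B.\end{cases}$$
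Let $N=16\kappa^{-1}\ln\Lambda$. Then $|e^{-Nh(W_s)}|$ is at most $\Lambda^{-8}$ on $\partial B$ and at most $\Lambda^{48}$ on $B$. Consider
$$I_s=\int_Be^{-Nh(W_s)}\det(I+sD\nabla u)\,d\xi .$$

The form $e^{-Nh(w)}dw_1\wedge\dots\wedge dw_n$ is closed on $\mathbb C^n$. By Stokes' theorem, $I_1-I_0$ equals, up to sign, the integral of its pullback over $[0,1]\times\partial B$. There, $\|\partial_sW_s\|\le1$ and $\|\nabla W_s\|\le2$. Hadamard's inequality and $\operatorname{area}(\partial B)\le n2^n$ give
$$|I_1-I_0|\le n2^{2n-1}\Lambda^{-8}.$$

Next, $I_0$ is a truncated Gaussian integral. Since $64\,n\ln(3n)/\pi\le(3n)^3$,
$$\Big|\int_{\mathbb R^n}e^{-Nh(\xi)}d\xi\Big|=\prod_j\Big(\frac{\pi}{N|c_j|}\Big)^{1/2}\ge\Big(\frac{\pi\kappa^2}{64\ln\Lambda}\Big)^{n/2}\ge\Lambda^{-7/2}.$$
The part outside $B$ has modulus at most $e^{-N/2}(2\pi/N)^{n/2}\le\Lambda^{-8}$. Using $n4^n\le\Lambda^2$ and $\Lambda\ge3$, we obtain
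$$\Lambda^{-4}\le\Lambda^{-7/2}-\Lambda^{-6}\le|I_1|\le\operatorname{vol}(B)\,\Lambda^{48}\max_B|\det(I+D\nabla u)|.$$
The claim follows from $\operatorname{vol}(B)\le2^n\le\Lambda$. ∎

We can now prove the central estimate. Its conclusion does not depend on the modulus of strong monotonicity.

**Lemma 5.** *Let $F$ be strongly monotone with $F(0)=0$. Suppose that, for every $x$, all eigenvalues of $\nabla F(x)$ have real part at least $1$. Then every solution of $\dot x=-F(x)$ satisfies $\|x(K)\|\le\frac14\|x(0)\|$.*

*Proof.* The norm $\|x(t)\|$ is nonincreasing, and the case $x(0)=0$ is trivial. The hypotheses are invariant under $F\mapsto s^{-1}F(s\,\cdot)$, so we may assume $\|x(0)\|^2=K$.

*Step 1: the secant matrix.* Let $z(t)=(x(t),F(x(t)))$. Let $\mathbf z$ be a random point of the graph of $F$ that equals $0$ with probability $1/2$, and otherwise equals $z(t)$ with $t$ uniform on $[0,K]$. Write $\bar z=(\bar x,\bar y)=\mathbb E\,\mathbf z$. Then
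$$\mathbb E\,Q(\mathbf z)=\frac{\|x(0)\|^2-\|x(K)\|^2}{4K}\le\frac14,\qquad\|\bar x\|\le\frac{\sqrt K}2,\qquad\|\bar y\|=\frac{\|x(0)-x(K)\|}{2K}\le\frac1{\sqrt K}.$$
It follows that
$$\mathbb E\,Q(\mathbf z-\bar z)=\mathbb E\,Q(\mathbf z)-\bar x^T\bar y\le1.\tag{5}$$
For every $z$ in the graph of $F$, monotonicity gives
$$0\le\mathbb E\,Q(z-\mathbf z)=Q(z-\bar z)+\mathbb E\,Q(\mathbf z-\bar z).$$
Thus $Q\ge-1$ on the graph of $G(x)=F(x+\bar x)-\bar y$.

Apply Lemma 3 to $G$. The span of $z_1,\dots,z_n$ is the graph of a matrix $A$ with $S=\operatorname{sym}A\succ0$. From now on, use the coordinates (3) for this $A$, and the maps $u,X$ of Lemma 1 for $G$. The vectors $e_j=\xi(z_j)$ form an orthonormal basis, and $u(e_j)=0$. The bound $Q\ge-1$ and the Lipschitz property of $u$ give, respectively,
$$\|u(\xi)\|^2\le\|\xi\|^2+1,\qquad\|u(\xi)\|^2\le\|\xi\|^2+1-2e_j^T\xi\quad(1\le j\le n).$$
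For $\xi\ne0$, give the last $n$ inequalities the weights $\frac1{2n}(1+e_j^T\xi/\|\xi\|)\in[0,1/n]$, and give the first inequality the remaining weight. With $c=\frac1{2n}\sum_je_j$, the resulting convex combination is
$$\|u(\xi)\|^2\le\|\xi\|^2-2c^T\xi+1-\|\xi\|/n.\tag{6}$$
This also holds at $\xi=0$.

Evaluate (6) at the random vector $\xi(\mathbf z-\bar z)$, which has mean zero. By (4) and (5), we get $\mathbb E\|\xi(\mathbf z-\bar z)\|\le2n$. Since $\|u(\xi)\|\le\|\xi\|+1$, it follows that $\mathbb E\|\zeta(\mathbf z-\bar z)\|\le3n$. Finally, $\zeta(z(t))=\zeta(z(t)-\bar z)-\zeta(0-\bar z)$, so
$$\int_0^K\|\zeta(z(t))\|\,dt\le2K\,\mathbb E\|\zeta(\mathbf z-\bar z)\|\le6nK.\tag{7}$$

*Step 2: the spectrum of $A$.* For $\omega\in\mathbb R$, the matrix $Z_\omega=S^{-1/2}(A-S-i\omega I)S^{-1/2}$ is skew-Hermitian. Hence $U_\omega=(Z_\omega+I)^{-1}(Z_\omega-I)$ is unitary. By (4),
$$G(X(\xi))-i\omega X(\xi)=(A-i\omega I)S^{-1/2}\big(\xi+U_\omega u(\xi)\big).$$
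Differentiate in $\xi$ and take determinants. With $P(\omega)=\det(A-i\omega I)$, this gives
$$\det\big(\nabla G(X)-i\omega I\big)\,\det\big(S^{1/2}\nabla X\big)=P(\omega)\det(I+U_\omega\nabla u).\tag{8}$$

By (6), $\|u(\xi)\|^2\le\|\xi-c\|^2+1-\|\xi\|/n$. Since $\|c\|\le1/2$, we have $\|\xi\|\ge2n$ on the sphere $\|\xi-c\|=3n$. Therefore $\xi\mapsto u(c+3n\xi)/(3n)$ satisfies the hypotheses of Lemma 4.

Fix real $\omega,\omega'$ with $|\omega-\omega'|\le1$. Lemma 4 provides a point $\xi$ at which $|\det(I+U_{\omega'}\nabla u)|\ge\Lambda^{-53}$. At the same point, $|\det(I+U_\omega\nabla u)|\le2^n$. Each eigenvalue $\mu$ of $\nabla G(X(\xi))$ has real part at least $1$, so $|\mu-i\omega'|\le2|\mu-i\omega|$. Comparing (8) at the two frequencies yields
$$|P(\omega')|\le4^n\Lambda^{53}|P(\omega)|.$$
By Lemma 2, $|P'(\omega)|\le\Lambda^{55}|P(\omega)|$ for all real $\omega$.

The eigenvalues $\mu_1,\dots,\mu_n$ of $A$ have positive real parts because $S\succ0$. Taking $\omega=\operatorname{Im}\mu_k$, we find
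$$\frac1{\operatorname{Re}\mu_k}\le\operatorname{Re}\sum_j\frac1{\mu_j-i\omega}\le\frac{|P'(\omega)|}{|P(\omega)|}\le\Lambda^{55}.\tag{9}$$

*Step 3: comparison with the linear system.* Let $\tau=n\ln(3n)\Lambda^{55}$. The matrix $e^{-\tau A/n}$ has norm at most $1$, and by (9) its spectral radius is at most $1/(3n)$. The Cayley–Hamilton theorem gives
$$\|e^{-\tau A}\|\le\sum_{k=1}^n\binom nk(3n)^{-k}\le e^{1/3}-1<\tfrac12 .$$
Moreover, $\frac d{ds}\|e^{-sA}\|_F^2=-2\|e^{-sA}S^{1/2}\|_F^2$. By the Cauchy–Schwarz inequality,
$$\int_0^\tau\|e^{-sA}S^{1/2}\|\,ds\le\sqrt{n\tau/2}.$$

By (3), the trajectory satisfies $\dot x=-Ax+2S^{1/2}\zeta(z(t))$. Hence, for $t\in[\tau,K]$,
$$\|x(t)\|\le\tfrac12\|x(t-\tau)\|+2\int_0^\tau\|e^{-sA}S^{1/2}\|\,\|\zeta(z(t-s))\|\,ds.$$
Integrate over $[\tau,K]$, add $\int_0^\tau\|x\|\,dt\le\tau\sqrt K$, and absorb the first term on the right. Using (7), we get
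$$K\|x(K)\|\le\int_0^K\|x\|\,dt\le2\tau\sqrt K+12nK\sqrt{2n\tau}.$$
Since $2^{15}n^4\ln(3n)\le(3n)^{11}$, we have $K\ge2^{15}n^3\tau$. Consequently,
$$\frac{\|x(K)\|}{\|x(0)\|}\le\frac{2\tau}K+12n\sqrt{\frac{2n\tau}K}\le2^{-14}+\frac{12}{128}<\frac14.\qquad∎$$

We now state the main result. Its second hypothesis holds in particular when $H\succeq0$.

**Theorem 2.** *Assume that there is $\lambda>0$ such that, for all $x\in\mathbb R^n$:*

- *(A1) every eigenvalue of $\nabla f(x)$ has real part at most $-\lambda$;*
- *(A2) $H(x)\succeq-\frac{\lambda}{3K}I$.*

*Then the origin of (1) is GES. More precisely, for all solutions and all $t\ge0$, and for all $x\in\mathbb R^n$,*
$$\|x(t)\|\le3\cdot2^{-\lambda t/K}\|x(0)\|,\qquad\|f(x)\|\ge\frac\lambda{3K}\|x\|.\tag{10}$$

*Proof.* Rescale time so that $\lambda=1$. Put $\eta=1/(5K)$ and $F(x)=\eta x-f(x)$. Then $\operatorname{sym}\nabla F\succeq I/(30K)$, and Lemma 5 applies to $F$. Since $\operatorname{sym}\nabla f\preceq\eta I$, solutions of (1) exist for all $t\ge 0$ and satisfy
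$$\|x(t)\|\le e^{\eta t}\|x(0)\|,\qquad\|f(x(t))\|\le e^{\eta t}\|f(x(0))\|.$$
Let $\tilde x$ solve $\dot{\tilde x}=-F(\tilde x)$ with $\tilde x(0)=x(0)$. Since $\dot x=-F(x)+\eta x$ and $F$ is monotone,
$$\|x(K)-\tilde x(K)\|\le\int_0^K\eta\|x(t)\|\,dt\le(e^{1/5}-1)\|x(0)\|\le\tfrac14\|x(0)\|.$$
Thus $\|x(K)\|\le\frac12\|x(0)\|$. Iterating gives $\|x(t)\|\le\frac54\,2^{-\lfloor t/K\rfloor}\|x(0)\|$, which implies the first bound. The second follows from
$$\tfrac12\|x(0)\|\le\|x(K)-x(0)\|\le\tfrac54K\|f(x(0))\|.\qquad∎$$

The spectral margin is also necessary if the decay estimate is required to survive constant inputs.

**Corollary 1.** *Let $H\succeq0$. Then (A1) holds for some $\lambda>0$ if and only if, for every $a\in\mathbb R^n$, the equilibrium $a$ of $\dot x=f(x)-f(a)$ is GES with constants $M,k$ independent of $a$.*

*Proof.* Under (A1), apply Theorem 2 to $f(a+\cdot)-f(a)$. Conversely, linearizing the flow at $a$ gives $\|e^{t\nabla f(a)}\|\le Me^{-kt}$, so (A1) holds with $\lambda=k$. ∎

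**Remark 2.** By [9], (A2) cannot be dropped when $n\ge3$. Nor can (A1) be weakened to a pointwise Hurwitz condition. The scalar field $f(x)=-\operatorname{arsinh}x$ has $H>0$, but (1) is not GES. Moreover, (2) is not FxTS for any $p,q$, because $\int_1^\infty(\operatorname{arsinh}x)^{q-1}dx=\infty$.

## IV. Settling-time Analysis for Modified Dynamics

We now return to (2). Since $f$ is $C^1$ and $f(0)=0$, there is always an $L\ge\lambda$ such that
$$\|f(x)\|\le L\|x\|\quad\text{whenever }\|x\|\le1/L.\tag{11}$$

**Theorem 3.** *Under (A1) and (A2), the origin of (2) is FxTS, and*
$$T\le\frac K{\lambda\ln2}\Big(\frac1p+\frac1{|q|}+\ln\frac{9KL}\lambda\Big).$$

*Proof.* By (10), $f$ vanishes only at $0$. Away from $0$, solutions of (2) are solutions of (1) with time reparametrized. By (10), their norm never increases by more than a factor of $3$. This gives Lyapunov stability and shows that no solution leaves the origin. If $x(\cdot)$ solves (1) with $x(0)\ne0$, the settling time of (2) is
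$$T(x(0))=\int_0^\infty\frac{dt}{\|f(x(t))\|^{-p}+\|f(x(t))\|^{-q}}.\tag{12}$$
The integrand is at most $\min\{\|f\|^p,\|f\|^q\}\le1$. Hence $T(x(0))\le\int_0^1|E_s|\,ds$, where $|E_s|$ is the Lebesgue measure of
$$E_s=\{t\ge0: s^{1/p}<\|f(x(t))\|<s^{1/q}\}.$$

Let $t_1<t_2$ belong to $E_s$. By (11) and (10),
$$\frac{s^{1/p}}L\le\|x(t_2)\|\le3\cdot2^{-\lambda(t_2-t_1)/K}\cdot\frac{3K}\lambda s^{1/q}.$$
Therefore
$$|E_s|\le\frac K{\lambda\ln2}\Big(\ln\frac{9KL}\lambda+\Big(\frac1p+\frac1{|q|}\Big)\ln\frac1s\Big).$$
Integrating over $s\in(0,1)$ completes the proof. ∎

The bound of Theorem 1 involves neither $n$ nor $L$. Both are unavoidable in the semidefinite case. The main example below adapts the rotating-frame idea of the time-varying linear example in [8].

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge5$ and $L\ge2\lambda>0$. Let $T^*$ be the supremum of the settling time of (2) over all initial states and all $f$ satisfying $H\succeq0$, (A1) and (11). Then*
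$$T^*\ge\frac{c_0}\lambda\Big(n+\frac1p+\frac1{|q|}+\ln\frac L\lambda\Big).$$

*Proof.* It suffices to obtain the terms separately.

*The exponents.* Take $f(x)=-\lambda x$ and let $\|x(0)\|\to\infty$ in (12). This gives
$$T^*\ge\frac1\lambda\int_{\mathbb R}\frac{ds}{e^{-ps}+e^{-qs}}\ge\frac1{2\lambda}\Big(\frac1p+\frac1{|q|}\Big).$$

*The dimension.* Take $f(x)=\lambda(R-I)x$, where $R$ is the nilpotent shift matrix. Choose $x(0)$ so that $f(x(0))=y_0=n^{-1/2}(1,\dots,1)^T$. Since $y_0^TR^ky_0\ge1-k/n$, the exponential series gives $y_0^Tf(x(t))\ge1-\lambda t/n$. Thus $\frac12\le\|f(x(t))\|\le1$ for $t\le n/(2\lambda)$, and $T^*\ge n/(6\lambda)$.

*The logarithm.* We may take $n=5$, since further coordinates can be given the dynamics $\dot x_j=-\lambda x_j$. Write $x=(\rho,v)\in\mathbb R\times\mathbb C^2\cong\mathbb R^5$. Let $\varepsilon=1/10$, and define
$$r=\sqrt{1+\rho^2+\|v\|^2},\qquad\chi=(\|v\|/r)^\varepsilon,\qquad\theta=\varepsilon\ln r.$$
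Let $e(\theta)=(\cos\theta,\sin\theta)^T$, and put
$$\Pi=e(\theta)e(\theta)^T,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad M_\theta=\varepsilon J+I-\Pi.$$
For $\omega\ge0$, define
$$F_\omega(\rho,v)=\big(\rho,\ (i\omega I+M_\theta+\chi\Pi)v\big).$$

We first check the Jacobian. For $v\neq0$, we have $\|v\|\|\nabla\chi\|\le2\varepsilon\chi$ and $\|v\|\|\nabla\theta\|\le\varepsilon\chi$. Also, $\|d\Pi/d\theta\|=1$. Hence
$$\nabla F_\omega=\operatorname{diag}(1,\ i\omega I+M_\theta+\chi\Pi)+E,\qquad\|E\|\le3\varepsilon\chi.$$
Since $\chi v=O(\|v\|^{1+\varepsilon})$, the map $F_\omega$ is $C^1$ and this formula also holds at $v=0$. In particular, $\operatorname{sym}\nabla F_\omega\succeq\frac\chi2I\succeq0$.

The matrix $M_\theta$ is orthogonally similar to $M_0$, which has trace $1$ and determinant $\varepsilon^2$. So there are absolute constants $a,b>0$ such that $C=\operatorname{diag}(1,i\omega I+M_\theta)$ satisfies $\|e^{-tC}\|\le be^{-at}$ for all $\omega$ and $\theta$. As $\|\nabla F_\omega-C\|\le2\chi$, Grönwall's inequality gives $\|e^{-t\nabla F_\omega(x)}\|\le be^{-(a-2b\chi)t}$ at each fixed $x$. Every eigenvalue of $\nabla F_\omega$ therefore has real part at least
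$$\max\{\chi/2,\ a-2b\chi\}\ge\lambda_*:=\frac a{1+4b}.$$

Next, consider the solution of $\dot x=-F_\omega(x)$ with $\rho(0)>\rho_*:=40^{10}$ and $v(0)=e(\varepsilon\ln\rho(0))$. Then $\rho(t)=\rho(0)e^{-t}$ and $\|v(t)\|\le1$. The unit vector $v_*(t)=e(\varepsilon\ln\rho(t))$ satisfies $\dot v_*=-\varepsilon Jv_*$. Thus $w=e^{i\omega t}v-v_*$ solves
$$\dot w=-(M_\theta+\chi\Pi)w-(I-\Pi+\chi\Pi)v_*,\qquad w(0)=0.$$
The homogeneous part does not increase $\|w\|$. While $\rho\ge1$, the forcing has norm at most
$$|\theta-\varepsilon\ln\rho|+\chi\le\varepsilon\rho^{-2}+\rho^{-\varepsilon}\le2\rho^{-\varepsilon}.$$
Integration gives $\|w(t)\|\le20\rho(t)^{-\varepsilon}$. Hence
$$\tfrac12\le\|v(t)\|\le1\qquad\text{for }0\le t\le\ln(\rho(0)/\rho_*).\tag{13}$$
If $\rho(0)=\omega>\rho_*$, it follows that $\omega/4\le\|F_\omega(x(t))\|\le3\omega$ on this interval.

Finally, set $k=\lambda/\lambda_*$ and $\omega=L/k-2$, and suppose that $\omega>\rho_*$. The field
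$$f(x)=-\frac1{3\omega}F_\omega(3\omega kx)$$
satisfies $H\succeq0$, (A1), and $\|f(x)\|\le L\|x\|$. One of its trajectories has $\frac1{12}\le\|f\|\le1$ for a time $k^{-1}\ln(\omega/\rho_*)$. By (12),
$$T^*\ge\frac{\lambda_*}{13\lambda}\ln\frac{\lambda_*L/\lambda-2}{\rho_*}.$$
This gives the logarithmic term once $L/\lambda$ exceeds an absolute constant. For smaller $L/\lambda$, the bound $T^*\ge n/(6\lambda)$ suffices. ∎

**Remark 3.** The same example separates Theorem 2 from contraction theory. The field $-F_0$ satisfies $H\succeq0$ and (A1). By (13), its solutions $(\rho(t),v(t))$ and $(\rho(t),0)$ start at distance $1$ and stay at distance at least $1/2$ for an arbitrarily long time, if $\rho(0)$ is large. Hence this GES system does not contract at a positive rate in any metric uniformly equivalent to the Euclidean one.

## V. Conclusions

When the Krasovskii matrix is positive semidefinite, a uniform spectral margin of the Jacobian implies GES of the original system and FxTS of the scaled system. For each $n\ge5$, Theorems 3 and 4 determine how the worst-case settling time depends on $\lambda$, $L$, $p$ and $q$, up to a factor depending only on $n$.

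Two questions remain open. The optimal dependence on the dimension lies between order $n$ and the order $(3n)^{O(n)}$ obtained here, which we have not tried to optimize. We also do not know whether the logarithmic term is needed in dimensions $2$, $3$ and $4$.
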